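# EXACT NULL ASYMPTOTICS AND DETECTION BOUNDARY FOR DATA-DRIVEN SOBOLEV TESTS OF UNIFORMITY

Claude

*Autonomous unpublished manuscript*

Sharp forms of Jupp's limit and consistency theorems for the data-driven Sobolev test are proved on every compact Riemannian manifold. They give the exact asymptotic probability of selecting each order, a second-order expansion of the null distribution, and the precise range in which the null tail has the chi-squared exponent. A detection boundary is obtained that holds uniformly over all distributions. No upper limit is placed on the selected order.

**1. Introduction.** Giné's [7] Sobolev tests of uniformity on a compact Riemannian manifold depend on a sequence of weights, one for each eigenspace of the Laplacian. Jupp [11] let the data choose the weights. He gave weight 1 to the first $\hat k$ eigenspaces and weight 0 to the others, where $\hat k$ maximizes a score statistic penalized by $\log n$ per dimension. This extended the tests of Ledwina [13] on the interval and of Bogdan, Bogdan and Futschik [2] on the circle. He proved that, under uniformity, $P(\hat k>1)=O((\log n)^{-2})$ and the test statistic $S_{\hat k}$ is asymptotically chi-squared. He also proved consistency against each fixed alternative.

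García-Portugués, Paindaveine and Verdebout [6] found detection thresholds for Sobolev tests with fixed weights on spheres. Reverbel [16] showed that Jupp's test is blind to some contiguous alternatives on spheres, and proposed forcing $\hat k\ge2$. Contiguity does not locate the point at which this blindness ends. On the interval, Kallenberg and Ledwina [12] improved the null approximation by allowing for the event $\hat k=2$, and Inglot and Ledwina [9] used moderate deviations to prove intermediate efficiency 1 against a class of converging alternatives. In these two papers the order has a prescribed upper limit.

This paper sharpens all three of Jupp's theorems, for his unrestricted selection rule and for general penalties. With the penalty $\log n$, the probability $P(\hat k>1)$ is asymptotic to an explicit multiple of $(\log n)^{d_2/2-1}n^{-d_2/2}$, where $d_2$ is the multiplicity of the second nonzero eigenvalue. The null tail at $z\to\infty$ has the chi-squared exponent $z/2$ if and only if $z=o(\sqrt{n\log n})$, and the exponent is also found when $z/\sqrt{n\log n}\to\infty$. Consistency is strengthened to a two-sided detection boundary, valid for every sample size and every distribution, with or without a density. The main tool is a bound on the sampling error at all frequencies at once.

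Section 2 defines the tests and gives two inequalities. The theorems are in Section 3. Section 4 applies them to standard sample spaces and compares them with the simulations in [11].

## 2. Data-driven Sobolev tests and two inequalities.

2.1. *The tests.* Let $M$ be a smooth compact connected Riemannian manifold without boundary, with dimension $m\ge1$, distance $\rho$ and uniform probability measure $\mu$. Let $\lambda_1<\lambda_2<\cdots$ be the nonzero eigenvalues of the Laplacian, with multiplicities $d_k$. Put
$$\nu_k=d_1+\cdots+d_k,\qquad D_k=\nu_k-\nu_1 .$$
Write $\mathbf t_k(x)\in\mathbb R^{d_k}$ for the values at $x$ of an $L^2(\mu)$-orthonormal basis of the $k$th eigenspace, and put $\mathbf t_{(k)}=(\mathbf t_1,\ldots,\mathbf t_k)$. Under $\mu$, the vector $\mathbf t_{(k)}$ has mean zero and identity covariance.

For independent observations $x_1,\ldots,x_n$ from a distribution $Q$, let $\bar{\mathbf t}_k$, $\bar{\mathbf t}_{(k)}$ be the sample means of these vectors and $\boldsymbol\tau_k$, $\boldsymbol\tau_{(k)}$ their expectations. Given a penalty $c=c_n>0$, define
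$$S_k=n\|\bar{\mathbf t}_{(k)}\|^2,\qquad B(k)=S_k-c\nu_k .$$
Let $\hat k$ be the smallest maximizer of $B$ over all $k\geq1$. If there is no maximizer, put $\hat k=S_{\hat k}=\infty$; in that case $B(k)>B(1)$ for infinitely many $k$. The test rejects uniformity when $S_{\hat k}>q$, where $q$ is the upper $\alpha$ quantile of $\chi^2_{d_1}$. Jupp's test has $c=\log n$.

The definitions give $S_{\hat k}\ge S_1$, $S_{\hat k}\ge B(k)$ for every $k$, and
$$\{\hat k>1\}=\{S_k-S_1>cD_k\text{ for some }k\ge2\}. \tag{2.1}$$
Events of this form underlie the order selection test of Eubank and Hart [5]. If $cd_2\ge q$, then
$$\{S_{\hat k}\le q\}=\{S_1\le q,\ \hat k=1\}. \tag{2.2}$$

2.2. *Geometrical facts.* The letter $C$ denotes positive constants that depend only on $M$; further dependence is shown by subscripts. Hörmander's local Weyl law ([8]; see also (2.10)–(2.13) of [11]) implies that $\nu_k/\lambda_k^{m/2}$ has a positive finite limit and that
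$$\frac{\nu_{k+1}}{\nu_k}\to1,\qquad \sup_x\left|\frac{\|\mathbf t_{(k)}(x)\|^2}{\nu_k}-1\right|\to0 . \tag{2.3}$$
Fix $A$ such that $\|\mathbf t_{(k)}\|^2\le A\nu_k$ for $k\ge1$ and $\|\mathbf t_{(k)}\|^2\le AD_k$ for $k\ge2$.

The heat kernel
$$H_s(x,y)=1+\sum_{k\ge1}e^{-s\lambda_k}\langle\mathbf t_k(x),\mathbf t_k(y)\rangle$$
is a probability density in $y$ with respect to $\mu$. By the Minakshisundaram–Pleijel expansion ([4], Chapter VI), $(4\pi s)^{m/2}H_s/\mathrm{vol}(M)=u_0e^{-\rho^2/(4s)}+O(s)$ uniformly on $M\times M$, where $u_0$ is smooth and equals 1 on the diagonal. Since $|u_0-1|\le C\rho$,
$$\sup_{x,y}\left|\frac{(4\pi s)^{m/2}}{\mathrm{vol}(M)}H_s(x,y)-e^{-\rho(x,y)^2/(4s)}\right|\le Cs^{1/2},\qquad 0<s\le1. \tag{2.4}$$

2.3. *Two inequalities.* The first inequality concerns
$$W_n=\sup_{k\ge1}\sqrt{n/\nu_k}\,\|\bar{\mathbf t}_{(k)}-\boldsymbol\tau_{(k)}\| .$$

PROPOSITION 2.1. *For every distribution $Q$ on $M$, every $n$ and every $u\ge0$,*
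$$P_Q(W_n\geq C+u)\le e^{-u^2/(2A)} .$$

The proof is in the Appendix. If the weights $a_k^2$ are nonincreasing, summation by parts gives
$$n\sum_k a_k^2\|\bar{\mathbf t}_k-\boldsymbol\tau_k\|^2\le W_n^2\sum_k a_k^2d_k .$$
Thus $W_n$ controls all centered Sobolev statistics with such weights simultaneously. Bounds for empirical measures in a fixed negative Sobolev norm can be found in [10].

For the second inequality, put $h(u)=(1+u)\log(1+u)-u$ for $u\ge-1$, and
$$\phi(u)=\frac{h(u)}u=\int_0^1\frac{(1-t)u}{1+tu}\,dt,\qquad u>0,$$
with $\phi(0)=0$. The function $\phi$ is increasing and $\phi(u)/u$ is decreasing. Also $\phi(u)\sim u/2$ as $u\to0$, $\phi(u)\sim\log u$ as $u\to\infty$, and
$$\tfrac12\log(1+u)\le\phi(u)\le u/2. \tag{2.5}$$
Bennett inequalities in Hilbert space were given by Pinelis [15]. We need a form whose exponent involves the variance in a single direction instead of the total variance. It follows from the familiar device of smoothing the norm.

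PROPOSITION 2.2. *Let $Y_1,\ldots,Y_n$ be independent random vectors with mean zero, identity covariance and $\|Y_i\|\le b$. Then, for $u>0$,*
$$P\left(\Big\|n^{-1/2}\sum_{i=1}^nY_i\Big\|\ge\sqrt2\,b+u\right)\le\exp\left\{-\frac{u\sqrt n}{b}\,\phi\Big(\frac{bu}{\sqrt n}\Big)\right\}.$$

PROOF. Put $Z_i=Y_1+\cdots+Y_i$ and $R_i=(nb^2/2+\|Z_i\|^2)^{1/2}$. Concavity of the square root gives
$$R_i\le R_{i-1}+\langle Z_{i-1}/R_{i-1},Y_i\rangle+b^2/(2R_0).$$
Hence $\|Z_n\|\le\sqrt{2n}\,b+N_n$, where $N_n=\sum_i\langle Z_{i-1}/R_{i-1},Y_i\rangle$. This is a martingale whose increments are bounded by $b$ and have conditional variance at most 1. Therefore
$$Ee^{\theta N_n}\le\exp\{n(e^{\theta b}-1-\theta b)/b^2\},\qquad\theta>0.$$
Apply Markov's inequality with $\theta=b^{-1}\log(1+bu/\sqrt n)$. □

## 3. Asymptotic properties.

Put $\pi_2=1$. For $j\ge3$, let $(\beta_2,\ldots,\beta_j)$ have the Dirichlet distribution with parameters $(d_2/2,\ldots,d_j/2)$, and put
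$$\pi_j=P\{\beta_{l+1}+\cdots+\beta_j>(\nu_j-\nu_l)/D_j\ \text{ for }2\le l<j\}>0.$$

THEOREM 3.1. *Under uniformity, $P(\hat k=1)\to1$ if and only if $c\to\infty$. If $c\to\infty$ and $c=o(n^{1/3})$ then, for each fixed $j\ge2$,*
$$P(\hat k\ge j)\sim P(\hat k=j)\sim\pi_jP(\chi^2_{D_j}>cD_j)\sim\pi_j\frac{(cD_j/2)^{D_j/2-1}}{\Gamma(D_j/2)}e^{-cD_j/2}. \tag{3.1}$$
*In particular, for $c=\log n$,*
$$P(\hat k>1)\sim\frac{(d_2/2)^{d_2/2-1}}{\Gamma(d_2/2)}\,\frac{(\log n)^{d_2/2-1}}{n^{d_2/2}} .$$

PROOF. By (2.1), $\hat k>1$ implies $W_n^2>cd_2/\nu_2$. So $c\to\infty$ is sufficient, by Proposition 2.1. It is necessary because $P(\hat k>1)\ge P(S_2-S_1>cd_2)$ and $S_2-S_1$ is asymptotically $\chi^2_{d_2}$.

For (3.1), define
$$\mathcal E_j=\{B(j)>B(l)\text{ for all }l<j\},\qquad \mathcal F_j=\{B(k)>B(1)\text{ for some }k>j\}.$$
Then
$$\mathcal E_j\setminus\mathcal F_j\subset\{\hat k=j\}\subset\mathcal E_j,\qquad\{\hat k>j\}\subset\mathcal F_j. \tag{3.2}$$
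Put $c'=(\sqrt c-\sqrt{2A})^2\sim c$ and $\delta=\sqrt{Ac'/n}\to0$. Apply Proposition 2.2 to $(\mathbf t_2,\ldots,\mathbf t_k)$ with $b^2=AD_k$ and $u^2=c'D_k$. By (2.5),
$$P(S_k-S_1>cD_k)\le(1+\delta D_k)^{-c'/(2\delta)}.$$
The $D_k$ are distinct integers, so comparison with an integral yields
$$P(\mathcal F_j)\le(1+\delta D_{j+1})^{-c'/(2\delta)}\left(1+\frac{1+\delta D_{j+1}}{c'/2-\delta}\right)=e^{-(1+o(1))cD_{j+1}/2}. \tag{3.3}$$
This is negligible compared with the last expression in (3.1), and it remains to evaluate $P(\mathcal E_j)$.

We use Zaitsev's theorem [18] in its coupling form. Given $a>0$, a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $a$ with probability at most $C_d\exp\{-a/(C_db)\}$. Thus there is a standard Gaussian vector $(G_1,\ldots,G_j)$, with $G_i\in\mathbb R^{d_i}$, such that
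$$P\{\|\sqrt n\,\bar{\mathbf t}_{(j)}-(G_1,\ldots,G_j)\|>n^{-1/6}\}\le C_je^{-n^{1/3}/C_j}. \tag{3.4}$$
This probability is also negligible. Up to that error, $P(\mathcal E_j)$ lies between the two values $g_j((\sqrt c\pm n^{-1/6})^2)$, where
$$g_j(c)=P\Big\{\sum_{i=l+1}^j\|G_i\|^2>c(\nu_j-\nu_l)\text{ for }1\le l<j\Big\}.$$

The sum $T=\sum_{i=2}^j\|G_i\|^2$ is $\chi^2_{D_j}$. It is independent of the ratios $\|G_i\|^2/T$, which have the Dirichlet distribution above. The condition with $l=1$ is $T>cD_j$, and conditionally on it $T/(cD_j)\to1$ in probability. Hence $g_j(c)\sim\pi_jP(T>cD_j)$. The last equivalence in (3.1) is the usual chi-squared tail formula. It is unaffected when $c$ is replaced by $(\sqrt c\pm n^{-1/6})^2=c+o(1)$. □

The effect of selection on the null distribution can be isolated. Write $F_d$ for the distribution function of $\chi^2_d$, and put $p_n=P_\mu(\hat k>1)$.

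THEOREM 3.2. *Suppose that $c\to\infty$ and $c=o(n^{1/3})$. Under uniformity, uniformly in $z$,*
$$P(S_{\hat k}\le z)=P(S_1\le z)-p_n\{F_{d_1}(z)-F_{d_1+2}(z-cd_2)\}+o(p_n). \tag{3.5}$$
*Moreover,*
$$\sup_z|P(S_{\hat k}\le z)-F_{d_1}(z)|=(1+o(1))p_n+O(n^{-1}). \tag{3.6}$$
*For $c=\log n$, this distance is $O(n^{-1})$ if $d_2\ge2$, and is asymptotic to $\{2/(\pi n\log n)\}^{1/2}$ if $d_2=1$.*

PROOF. By (3.2) and (3.3), the events $\{\hat k>1\}$, $\{\hat k=2\}$ and $\{S_2-S_1>cd_2\}$ differ by sets of probability $o(p_n)$. For fixed $a,u\ge0$, the coupling (3.4) gives
$$p_n^{-1}P(S_1\le a,\ S_2-S_1>cd_2+u)\to F_{d_1}(a)e^{-u/2}.$$
Now $e^{-u/2}$ is the tail of $\chi^2_2$. So, conditionally on $\hat k>1$, the variables $S_1$ and $S_{\hat k}-cd_2$ converge in distribution to $\chi^2_{d_1}$ and $\chi^2_{d_1+2}$. The limits are continuous, so the distribution functions converge uniformly. Then (3.5) follows from
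$$P(S_{\hat k}\le z)=P(S_1\le z)-p_nP(S_1\le z\mid\hat k>1)+p_nP(S_{\hat k}\le z\mid\hat k>1).$$

The supremum over $z$ of the expression in braces in (3.5) tends to 1. For (3.6) it therefore suffices to show that $P(S_1\le z)=F_{d_1}(z)+O(n^{-1})$ uniformly. For bounded standardized i.i.d. vectors satisfying Cramér's condition, the Edgeworth expansion with one correction term has error $O(n^{-1})$ uniformly over convex sets ([1], Section 20). The correction term is odd, so its integral over a centered ball vanishes.

To check Cramér's condition, fix a unit vector $\mathbf v_0$. The function $\langle\mathbf v_0,\mathbf t_1\rangle$ is not constant. So there is a smooth nonzero $\psi:M\to[0,1]$ on whose support the gradient of $\langle\mathbf v,\mathbf t_1\rangle$ is bounded away from zero for all unit $\mathbf v$ near $\mathbf v_0$. Integration by parts gives $\int\psi e^{iR\langle\mathbf v,\mathbf t_1\rangle}d\mu=O(R^{-1})$ uniformly in these $\mathbf v$. The characteristic function of $\mathbf t_1$ at $R\mathbf v$ therefore has modulus at most $1-\int\psi\,d\mu+O(R^{-1})$. Compactness of the unit sphere completes the check. □

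The next theorem describes the far tail, where the absence of an upper limit on $\hat k$ matters. Put
$$\Lambda_n(z)=-\log P_\mu(S_{\hat k}\ge z),\qquad r=\sqrt{nc}.$$

THEOREM 3.3. *Suppose that $c\to\infty$, $c=o(n)$ and $z=z_n\to\infty$.*

(i) *$\Lambda_n(z)\sim z/2$ if and only if $z=o(r)$.*

(ii) *If $z/r\to\infty$, then $\Lambda_n(z)\sim r\log(z/r)$.*

(iii) *If $z/r\to y\in(0,\infty)$, then*
$$\phi(y)\le\liminf\Lambda_n(z)/r\le\limsup\Lambda_n(z)/r<y/2.$$

PROOF. *Step 1: a lower bound on $\Lambda_n$.* We show that in all cases
$$\Lambda_n(z)\ge(1-o(1))\,r\phi(z/r). \tag{3.7}$$
Put $z_k=\max(z,cD_k)$. If $S_{\hat k}\ge z$, then $S_k\ge z_k$ for some finite $k$. Indeed, one can take $k=\hat k$ if this is finite, and otherwise a large $k$ with $B(k)>B(1)$.

Fix $\eta\in(0,1/4)$ and put $\sigma=(1-\eta)^3$. We claim that, for large $n$ and all $k$,
$$P_\mu(S_k\ge z_k)\le\exp\{-\sigma r\phi(z_k/r)\}. \tag{3.8}$$
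Apply Proposition 2.2 with $u=(1-\eta)\sqrt{z_k}$. If $\sup_x\|\mathbf t_{(k)}(x)\|^2\le(1+\eta)z_k/c$, take $b^2=(1+\eta)z_k/c$. Then $\sqrt2b+u\le\sqrt{z_k}$ for large $n$, and the exponent is at least
$$(1-\eta)^2r\phi((1-\eta)z_k/r)\ge\sigma r\phi(z_k/r).$$
Otherwise (2.3) shows that $k\le K$, for some $K$ depending only on $\eta$ and $M$, and so $z_k\le A\nu_Kc=o(n)$. In this case take $b^2=A\nu_K$. Again $\sqrt2b+u\le\sqrt{z_k}$ for large $n$. The exponent is $(1+o(1))(1-\eta)^2z_k/2$, which is at least $\sigma r\phi(z_k/r)$ by (2.5). This proves (3.8).

Since $c\le r$ for large $n$, (2.5) and concavity of the logarithm give $r\phi(cD_k/r)\ge(c/2)\log(1+D_k)$. Summing (3.8), we obtain
$$P_\mu(S_{\hat k}\ge z)\le e^{-(\sigma-\eta)r\phi(z/r)}\sum_{k\ge1}(1+D_k)^{-\eta c/2}\le2e^{-(\sigma-\eta)r\phi(z/r)}$$
for large $n$. As $r\phi(z/r)\to\infty$ and $\eta$ is arbitrary, (3.7) follows.

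*Step 2: change of measure.* If $Q$ has density $1+g$, its Kullback–Leibler divergence from $\mu$ is $I(Q)=\int h(g)\,d\mu$. For any event $\mathcal A$, the data-processing inequality gives
$$P_Q(\mathcal A)\log\{1/P_\mu(\mathcal A)\}\le nI(Q)+\log2. \tag{3.9}$$
Thus $\Lambda_n(z)\le(1+o(1))\{nI(Q)+\log 2\}$ for any sequence $Q=Q_n$ with $P_Q(S_{\hat k}\ge z)\to1$. To verify this condition we use
$$\big|\sqrt{S_k}-\sqrt n\,\|\boldsymbol\tau_{(k)}\|\big|\le W_n\sqrt{\nu_k}, \tag{3.10}$$
where $W_n=O_P(1)$ under any sequence of distributions, by Proposition 2.1.

Suppose that $z=o(r)$. Take $g=\theta f$, where $f$ is a $\lambda_1$-eigenfunction of unit norm and $n\theta^2=(1+\eta)z$. By (3.10), $P_Q(S_1\ge z)\to1$. Also $nI(Q)\sim(1+\eta)z/2$. Together with (3.7), this shows that $\Lambda_n(z)\sim z/2$.

In the remaining cases, fix $x_0\in M$ and take $g=\varepsilon G$, where $G=H_s(x_0,\cdot)-1$ and $0<\varepsilon<1$. Then
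$$\boldsymbol\tau_j=\varepsilon e^{-s\lambda_j}\mathbf t_j(x_0),\qquad j\ge1. \tag{3.11}$$

*Step 3: $z/r\to\infty$.* Let $k$ be the first index with $\eta c\nu_k\ge z$. Since $z/c\to\infty$, we have $k\to\infty$ and $\nu_k\sim z/(\eta c)$. Choose $s=\eta/\lambda_k$ and $\varepsilon=e^{3\eta}\sqrt{c/n}$. By (2.3) and (3.11),
$$\sqrt n\,\|\boldsymbol\tau_{(k)}\|\ge(1+o(1))e^{2\eta}\sqrt{c\nu_k}.$$
By (3.10), $S_{\hat k}\ge B(k)\ge\eta c\nu_k\ge z$ with probability tending to 1.

From (2.4), $\sup g\le C\varepsilon s^{-m/2}\le C_\eta z/r$. Also $g\ge-\varepsilon$, $\int g_+\,d\mu\le\varepsilon$, and $h(u)\le u^2$ for $u\ge-1$. Treating the negative and positive parts of $g$ separately gives
$$nI(Q)\le n\varepsilon^2+n\varepsilon\phi(C_\eta z/r)\sim e^{3\eta}r\log(z/r).$$
With (3.7), this proves (ii).

*Step 4: $z/r\to y\in(0,\infty)$.* Fix a small $a>0$. The quantity $v=\int G^2d\mu=H_{2s}(x_0,x_0)-1$ is continuous in $s$ and has exact order $s^{-m/2}$ as $s\to0$. Choose $s$ and $\varepsilon$ so that
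$$v=\frac{a^2n}{(1+a/6)z},\qquad\varepsilon=\frac av .$$
Then $v\to\infty$, $s\to0$, $\varepsilon\to0$ and $n\varepsilon^2v=(1+a/6)z$.

By (2.4), $|G|\le Cv$. The Cauchy–Schwarz inequality for the probability density $1+G$ gives
$$v^2=\Big(\int G(1+G)\,d\mu\Big)^2\le v+\int G^3d\mu .$$
Since $h(u)\le u^2/2-u^3/6+u^4/3$ for $u\ge-1$, it follows that
$$nI(Q)\le\frac z2\Big(1+\frac a6\Big)\Big(1-\frac a3+Ca^2+o(1)\Big)\le\frac z2\Big(1-\frac a8\Big) \tag{3.12}$$
for small $a$ and large $n$.

Put $L=2\log(1/a)$ and let $k$ be the last index with $s\lambda_k\le L$. Then $\nu_k\le CL^{m/2}v$ and
$$\sum_{j>k}e^{-2s\lambda_j}\|\mathbf t_j(x_0)\|^2\le e^{-L}H_s(x_0,x_0)\le Ca^2v.$$
Using (3.11) and $cv\le a^2r^2/z$, we get
$$n\|\boldsymbol\tau_{(k)}\|^2-c\nu_k\ge z\{(1+a/6)(1-Ca^2)-Ca^2L^{m/2}(r/z)^2\}\ge(1+a/8)z$$
for large $n$, provided that $a$ is small enough in terms of $y$. As $\nu_k=O(z/c)=o(z)$, (3.10) gives $P_Q(B(k)\ge z)\to1$. Now (3.7), (3.9) and (3.12) prove (iii).

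Finally, if $z$ is not $o(r)$, then (ii) or (iii) applies along a subsequence. This gives the necessity in (i). □

We turn to power. For a distribution $Q$ and $k\ge2$, define
$$\Delta_k=n\sum_{j=2}^k\|\boldsymbol\tau_j\|^2,\qquad w_k=\sqrt{\Delta_k/D_k}-\sqrt c,\qquad w=\sup_{k\ge2}w_k .$$
The following theorem shows that the boundary is $w=0$ and that the transition takes place over a range of $w$ of order 1.

THEOREM 3.4. (i) *For every distribution $Q$, every $n$ and every $c\ge q/d_2$,*
$$\begin{aligned}P_Q(S_{\hat k}>q)&\ge1-Ce^{-w^2/C}&&\text{if }w\ge0,\\ 0\le P_Q(S_{\hat k}>q)-P_Q(S_1>q)&\le Ce^{-w^2/C}&&\text{if }w\le0.\end{aligned}$$

(ii) *Let $c\to\infty$ and $c=o(n)$. Suppose that, along a sequence $Q=Q_n$, we have $n\|\boldsymbol\tau_1\|^2\to\gamma<\infty$, $w_k\to\omega_k\in[-\infty,\infty)$ for each $k\geq2$, and*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_{k>K}w_k=-\infty. \tag{3.13}$$
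*Then, with $\mathbb B$ a standard Brownian motion and $\chi^2_{d_1}(\gamma)$ a noncentral chi-squared variable,*
$$P_Q(S_{\hat k}>q)\to1-P\{\chi^2_{d_1}(\gamma)\le q\}\,P\{\mathbb B(D_k)+\omega_kD_k\le0\text{ for all }k\ge2\}.$$

PROOF. Put $\hat w_k=\sqrt{(S_k-S_1)/D_k}-\sqrt c$. By (2.1), $\hat k=1$ if and only if $\sup_k\hat w_k\le0$. The triangle inequality and $\nu_k/D_k\le\nu_2/d_2$ give
$$\sup_{k\ge2}|\hat w_k-w_k|\le\sqrt{\nu_2/d_2}\,W_n. \tag{3.14}$$
Thus $\sqrt{\nu_2/d_2}\,W_n\ge|w|$ if $w\ge0$ and $\hat k=1$, and also if $w\le0$ and $\hat k>1$. Part (i) follows from (2.2) and Proposition 2.1.

In (ii), $\|\boldsymbol\tau_{(k)}\|^2=O(c/n)\to0$ for each $k$. Finite sums of eigenfunctions are uniformly dense in the continuous functions, so $Q_n\to\mu$ weakly. For fixed $K$, the covariance of $\mathbf t_{(K)}$ therefore tends to the identity. By Lindeberg's theorem, $\boldsymbol\xi=\sqrt n(\bar{\mathbf t}_{(K)}-\boldsymbol\tau_{(K)})$ is asymptotically standard Gaussian.

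If $\omega_k=-\infty$, then $\hat w_k\to-\infty$ in probability by (3.14). Let $J$ be the set of the other indices in $\{2,\ldots,K\}$. For $k\in J$, let $\mathbf u_k\in\mathbb R^{\nu_K}$ be the unit vector in the direction of $(\mathbf 0,\boldsymbol\tau_2,\ldots,\boldsymbol\tau_k,\mathbf 0,\ldots,\mathbf 0)$. Since $\Delta_k\sim cD_k\to\infty$, expansion of the norm gives $\sqrt{S_k-S_1}=\sqrt{\Delta_k}+\langle\mathbf u_k,\boldsymbol\xi\rangle+o_P(1)$. Hence
$$D_k\hat w_k=D_k\omega_k+\sqrt{D_k}\,\langle\mathbf u_k,\boldsymbol\xi\rangle+o_P(1).$$
For $j\le k$ in $J$,
$$\sqrt{D_jD_k}\,\langle\mathbf u_j,\mathbf u_k\rangle=\sqrt{D_jD_k\Delta_j/\Delta_k}\to D_j,$$
which is the covariance of $\mathbb B(D_j)$ and $\mathbb B(D_k)$. Each $\mathbf u_k$ is orthogonal to the first block of coordinates, and that block determines $S_1$. Passing to subsequences along which $\sqrt n\,\boldsymbol\tau_1$ and the $\mathbf u_k$ converge, we conclude that
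$$P_Q\Big(S_1\le q,\ \max_{2\le k\le K}\hat w_k\le0\Big)\to P\{\chi^2_{d_1}(\gamma)\le q\}\,P\{\mathbb B(D_k)+\omega_kD_k\le0,\ 2\le k\le K\}.$$
By (3.13), (3.14) and Proposition 2.1, $\limsup_nP_Q(\sup_{k>K}\hat w_k>0)\to0$ as $K\to\infty$. Letting $K\to\infty$ and using (2.2) proves (ii). □

Theorem 3.4 gives consistency whenever $c\to\infty$ and $c=o(n)$. Indeed, under a fixed $Q\ne\mu$, either $\boldsymbol\tau_1\neq\mathbf 0$, so that $S_1\to\infty$, or $w\to\infty$. Well above the boundary, performance is measured by the exact $p$-value $\exp\{-\Lambda_n(S_{\hat k})\}$.

COROLLARY 3.5. *Let $c\to\infty$ and $c=o(n)$. Let $Q_n$ have density $1+\theta_ng$, where $1+g$ is a nonuniform square-integrable density and $0<\theta_n\le1$. Put $z_n=n\theta_n^2\int g^2d\mu$, and suppose that $z_n/c\to\infty$. Then:*

(i) *$2\Lambda_n(S_{\hat k})/z_n\to1$ in probability if and only if $\theta_n=o((c/n)^{1/4})$;*

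(ii) *if $\theta_n(n/c)^{1/4}\to\infty$, then $\Lambda_n(S_{\hat k})/\{r\log(z_n/r)\}\to1$ in probability.*

PROOF. Since $\Lambda_n$ is monotone, Theorem 3.3 reduces the problem to showing that $S_{\hat k}/z_n\to1$ in probability. The lower bound follows from $S_{\hat k}\ge S_K-c\nu_K$, (3.10) and Parseval's identity, with $K$ large and fixed.

For the upper bound, (3.10) gives $\sqrt{S_k}\le\sqrt{z_n}+W_n\sqrt{\nu_k}$ for all $k$. On the event $W_n^2<c$, whose probability tends to 1, it follows that $B(k)\to-\infty$ as $k\to\infty$. Then $\hat k$ is finite and $\nu_{\hat k}\le\nu_1+S_{\hat k}/c$. Therefore
$$(1-W_n/\sqrt c)\sqrt{S_{\hat k}}\le\sqrt{z_n}+W_n\sqrt{\nu_1}.\qquad\square$$

REMARK. If $\theta_n\to0$, then $z_n/2\sim nI(Q_n)$, and (3.9) shows that no test attains a larger exponent with probability tending to 1. So, among the alternatives in Corollary 3.5, Jupp's test attains the optimal exponent exactly when $\theta_n=o((n^{-1}\log n)^{1/4})$. Under every fixed nonuniform square-integrable density, its $p$-value is
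$$\exp\{-(\tfrac12+o_P(1))\,n^{1/2}(\log n)^{3/2}\},$$
and so its Bahadur slope is zero. Two quantities are not determined here: the exact constant in Theorem 3.3(iii), and the limiting power when $w$ stays bounded but (3.13) fails.

**4. Examples: spheres, the projective plane and the rotation group.** Throughout this section $c=\log n$.

4.1. *The selected order.* On the circle, $d_2=2$ and $p_n\sim1/n$. On $S^2$, $\mathbb RP^2$ and $SO(3)$, the values of $d_2$ are 5, 9 and 25. Thus $p_n$ has exact order
$$(\log n)^{3/2}n^{-5/2},\qquad(\log n)^{7/2}n^{-9/2},\qquad(\log n)^{23/2}n^{-25/2},$$
respectively. This accounts for the observation in Section 5 of [11] that $\hat k$ settles at 1 faster on these spaces than on the circle. By (3.5), selection changes the null distribution on these three spaces by only $o(n^{-1})$, so the term of order $n^{-1}$ is the same as for $S_1$.

For a generic metric in dimension $m\ge2$ the eigenvalues are simple [17]. The error of the chi-squared approximation then has exact order $(n\log n)^{-1/2}$.

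Table 1 compares the approximation $P(\chi_5^2>5\log n)$ from (3.1) with Jupp's simulations on $S^2$.

TABLE 1
*Number of samples with $\hat k>1$ among 10,000 uniform samples on $S^2$*

| | $n=10$ | $n=15$ | $n=20$ | $n=25$ | $n=30$ |
|---|---|---|---|---|---|
| Observed ([11], Table 1) | 365 | 174 | 100 | 49 | 36 |
| $10^4P(\chi^2_5>5\log n)$ | 421 | 188 | 105 | 66 | 45 |

4.2. *Antipodal Fisher mixtures.* The alternative simulated in [11] is an equal mixture of Fisher distributions on $S^2$ with modes $\pm\mathbf e$ and concentration $\kappa$. Its density is
$$\frac{\kappa\cosh(\kappa\,\mathbf e'\mathbf x)}{\sinh\kappa}=1+\frac{\kappa^2}3P_2(\mathbf e'\mathbf x)+O(\kappa^4),\qquad\kappa\to0,$$
where $P_2$ is the Legendre polynomial of degree 2. Hence $\boldsymbol\tau_1=\mathbf 0$, $\|\boldsymbol\tau_2\|^2=\kappa^4/45+O(\kappa^6)$ and $\sum_{k>2}\|\boldsymbol\tau_k\|^2=O(\kappa^8)$. Take
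$$\kappa^2=15\,\frac{\sqrt{\log n}+\omega}{\sqrt n},\qquad\omega\in\mathbb R .$$
Then $w_2\to\omega$ and $\sup_{k>2}w_k\to-\infty$. By Theorem 3.4(ii), the power tends to
$$1-(1-\alpha)\Phi(-\sqrt5\,\omega),$$
where $\Phi$ is the standard normal distribution function. The limit increases from $\alpha$ to 1 as $\omega$ runs over the real line. Blindness at the contiguous scale $\kappa\asymp n^{-1/4}$, of the kind found in [16], therefore persists up to $\kappa\sim\sqrt{15}\,(n^{-1}\log n)^{1/4}$ and ends there.

## APPENDIX: PROOF OF PROPOSITION 2.1

Changing one observation changes $W_n$ by at most $2\sqrt{A/n}$. The bounded differences inequality [14] gives $P_Q(W_n\ge EW_n+u)\le e^{-u^2/(2A)}$, so it is enough to prove that $EW_n\le C$.

Let $\epsilon_1,\ldots,\epsilon_n$ be independent symmetric signs. By symmetrization and Jensen's inequality, it suffices to show that
$$E\sup_{k\ge1}\frac1{n\nu_k}\Big\|\sum_{i=1}^n\epsilon_i\mathbf t_{(k)}(x_i)\Big\|^2\le C \tag{A.1}$$
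for arbitrary fixed points $x_1,\ldots,x_n$, not necessarily distinct. We dominate the spectral projections by heat kernels, and then reduce these to a nested family of sets of pairs of points.

For a bounded symmetric function $G$ on $M\times M$, put
$$V(G)=\frac1n\sum_{i,j}\epsilon_i\epsilon_jG(x_i,x_j).$$
The products $\epsilon_i\epsilon_j$ with $i<j$ are centered and orthonormal, so
$$EV(G)^2\le3\sup|G|^2. \tag{A.2}$$

Let $s_l=4^{-l}$ for $l\ge0$. Given $k$, take the smallest $l$ with $s_l\lambda_k\le1$. Then $1/s_l\le\max(1,4\lambda_k)$, and Weyl's law gives $1/\nu_k\le Cs_l^{m/2}$. Every term in the spectral expansion of $V(H_{s_l})$ is nonnegative, and $e^{-s_l\lambda_j}\ge e^{-1}$ for $j\le k$. Hence
$$\frac1{n\nu_k}\Big\|\sum_i\epsilon_i\mathbf t_{(k)}(x_i)\Big\|^2\le Cs_l^{m/2}V(H_{s_l}).$$
By (2.4) and (A.2), the left-hand side of (A.1) is therefore at most
$$C\,E\sup_{s>0}\big|V(e^{-\rho^2/(4s)})\big|+C\sum_{l\ge0}2^{-l}. \tag{A.3}$$

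List the $N=n(n-1)/2$ pairs $i<j$ in nondecreasing order of $\rho(x_i,x_j)$. Let $T_p$ be the sum of $\epsilon_i\epsilon_j$ over the first $p$ pairs, with $T_0=0$. For each $\delta\ge0$, we have $V(1\{\rho\le\delta\})=1+2T_p/n$ for some $p$. Since
$$e^{-\rho^2/(4s)}=\int_0^\infty1\{\rho^2\le4su\}\,e^{-u}\,du,$$
the supremum in (A.3) is at most $1+2n^{-1}\max_p|T_p|$.

By Bonami's inequality [3], a polynomial $Y$ of degree 2 in independent signs satisfies $EY^4\le81(EY^2)^2$. So a sum of $L$ distinct products $\epsilon_i\epsilon_j$ has fourth moment at most $81L^2$. The binary expansion of $p$ splits $\{1,\ldots,p\}$ into dyadic intervals, with at most one of each length $2^a\le N$. There are at most $N2^{-a}$ dyadic intervals of length $2^a$ in $\{1,\ldots,N\}$. Bounding the maximum for each length by the fourth root of the sum of fourth powers gives
$$E\max_p|T_p|\le\sum_{a\ge0:\,2^a\le N}(N2^{-a}\cdot81\cdot4^a)^{1/4}\le C\sqrt N\le Cn.$$
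Thus (A.3) is bounded by a constant depending only on $M$, which proves (A.1). □
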